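# Learning from Slowly Varying Inputs Requires Weight Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Biologically motivated learning rules, from feedback alignment to Deep Feedback Control (DFC), rest on the premise that approximate gradients are enough. We prove that this premise fails when inputs change slowly. Consider a deep tanh network, a generic target that it can represent, and any local rule that can learn each single example. The inputs are independent samples joined by slow interpolation. Unless the teaching signals contain the exact backpropagated error, up to one input-independent matrix per layer, the weights are almost surely driven away from the solution. This happens from almost every starting point, and the distance reached does not shrink with the learning rate. With two or more hidden layers, DFC is therefore repelled for every full-rank choice of direct feedback weights. Generic layerwise feedback is stable exactly when it is the transpose of the forward weights up to rescaling, although arbitrarily close feedback weights that are repelled converge on shuffled inputs. The proof identifies slow learning with parallel transport, and shows that random transport expands errors unless it comes from a gradient.

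## 1 Introduction

Backpropagation (BP) sends errors through the transposes of the forward weights, and a large literature asks whether a brain could manage without this symmetry. Networks can learn with random feedback [1], with direct feedback from the output [2], and with feedback that only has the right signs [3]. The usual explanation is that the updates stay within 90 degrees of the negative gradient. These methods do less well on hard tasks [4], which has prompted schemes that improve the alignment by learning the feedback [5, 6].

Meulemans et al. [7] took a different route with DFC, in which a controller drives the output to its target and the synapses learn from the control signal. For a single input, they proved that the update is a descent direction for any stabilizing feedback matrix $Q$. It has minimum norm when the column space of $Q$ equals the row space of the network Jacobian $J$. They also observed that one $Q$ cannot in general meet this *column-space condition* for all inputs, because $J$ depends on the input. Whether the remaining mismatch only costs efficiency, or can prevent learning, was left open.

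Here, we show that it prevents learning when consecutive inputs resemble each other, as they do for an animal or a robot. Our main result, Theorem 3, says that an exact version of the column-space condition is necessary for every local rule. No adversary is involved: the result holds for almost every slow stream generated from any input distribution whose support has interior. We then solve the condition for direct and for layerwise feedback. The closest earlier results concern specially chosen inputs to linear filters [8, 9], or write a rule as a gradient in a metric that may change at every step [10] (see App. C).

## 2 Local learning from a slow stream

### 2.1 Network and target

Inputs lie in a compact convex set $X\subset\mathbb R^d$ with nonempty interior. The network has $L\ge2$ layers:

$$r_0=x,\qquad v_i=W_ir_{i-1}+b_i,\qquad r_i=\tanh v_i\ \ (i<L),\qquad f(x,\theta)=v_L\in\mathbb R^m .$$

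The parameter $\theta\in\mathbb R^p$ consists of the blocks $[W_i\ b_i]$, and $\bar r_i$ is $r_i$ with a 1 appended. The target is $f(\cdot,\theta^*)$. From now on, weights, activities and Jacobians are evaluated at $\theta^*$.

Let $\Phi_i=\mathrm{diag}(1-r_i^2)$ for $i<L$, and let $\Phi_L=I$. The Jacobians $J_i=\partial f/\partial v_i$ satisfy $J_L=I$ and $J_i=J_{i+1}W_{i+1}\Phi_i$. We write $J=[J_1\cdots J_L]$ and $G=\partial f/\partial\theta$. Thus a perturbation $h$ with blocks $h_i$ has $Gh=\sum_iJ_ih_i\bar r_{i-1}$.

**Condition 1.** *(i) For $i<L$, the rows of $W_i$ are linearly independent over $\mathbb Q$. (ii) For $i\ge2$, $W_i$ has no zero entry. (iii) The Jacobian of $x\mapsto r_{L-1}$ has rank at least 3 at some $x\in X$.*

This holds for Lebesgue-almost every $\theta^*$ if $d$ and all hidden widths are at least 3.

### 2.2 Local learning rules

A *rule* is an update

$$\theta_{t+1}=\theta_t+\eta\,U(x_t,\theta_t,\delta_t),\qquad \delta_t=f(x_t,\theta^*)-f(x_t,\theta_t), \tag{1}$$

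where $U$ is real-analytic near $X\times\{\theta^*\}\times\{0\}$ and $U(x,\theta,0)=0$. Put $F(x)=\partial_\delta U(x,\theta^*,0)$. The rule is *local* if

$$(F(x)\delta)_i=B_i(x)\,\delta\;\bar r_{i-1}^{\,T} \tag{2}$$

for some matrices $B_i(x)$. That is, to first order a synapse changes by a postsynaptic teaching signal times its presynaptic activity. The $B_i$ may depend on $x$ and on the weights in any way, so nonlinear feedback pathways are allowed. We stack them into $B(x)$, which has the shape of $J^T$. All rules below are local. The main examples are the following.

- **BP** has $B=J^T$.
- **Layerwise feedback** with weights $V_2,\dots,V_L$ has $B_L=I$ and $B_i=\Phi_iV_{i+1}B_{i+1}$. This covers feedback alignment [1] and sign symmetry [3].
- **Direct feedback** with weights $Q_1,\dots,Q_L$ has
$$B_i=s_i\,\Phi_i^{\iota}\,Q_i\,\Gamma(x). \tag{3}$$
Here $\iota\in\{0,1\}$, each $s_i$ is $1$ or $|\bar r_{i-1}|^{-2}$, and $\Gamma(x)$ is an $m\times m$ matrix.

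Direct feedback alignment [2] is (3) with $\iota=1$, $s_i=1$ and $\Gamma=Q_L=I$. Steady-state DFC with squared loss is (3) with $\Gamma=2\lambda(JQ+\tilde\alpha I)^{-1}$, where $\lambda$ is the target stepsize and $\tilde\alpha$ the effective leak [7, Lemma 1]. Its update is analytic by the implicit function theorem wherever this inverse exists. Its linear and nonlinear plasticity rules have $\iota=0$ and $\iota=1$, respectively.

**Condition 2.** *For every $x\in X$, the eigenvalues of $K(x)=G(x)F(x)$ have positive real parts.*

This says that the rule corrects the error on any one input that is held fixed. For $m=1$ it is the 90-degree criterion. The normalized DFC update of [7, Proposition 4], with biases counted in the norm, has $\iota=0$ and $s_i=|\bar r_{i-1}|^{-2}$. Hence $K=2\lambda JQ(JQ+\tilde\alpha I)^{-1}$, and Condition 2 holds for small leak whenever $JQ$ is invertible on $X$.

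### 2.3 Slow streams

Let $\mu$ be a probability measure on $X$ whose support contains a ball. Draw $z_0,z_1,\dots$ independently from $\mu$, and move from each to the next in $N$ equal steps:

$$x_{jN+t}=z_j+\tfrac tN(z_{j+1}-z_j),\qquad 0\le t<N. \tag{4}$$

We call each passage a *leg*. The case $N=1$ is ordinary training on independent samples. The stream is *slow* when $N\eta$ is large, so that the learner keeps up with the current input. We write $e_t=\theta_t-\theta^*$.

## 3 Learning theory

We first find the limit of (1) on a slow leg (Section 3.1). We then show that this limit expands errors unless the feedback contains a gradient (Section 3.2), and transfer the expansion to the actual dynamics (Section 3.3). Full proofs are in App. A.

### 3.1 Slow learning is parallel transport

Define

$$\hat F=FK^{-1},\qquad P=I-\hat FG,\qquad E_x=\ker G(x).$$

The space $E_x$ consists of the weight errors that are invisible on input $x$, and $P(x)$ projects onto it along the columns of $F(x)$. For $z,z'\in X$, let $x(s)=z+s(z'-z)$ and define $T(z,z')h=a(1)$, where

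$$\dot a=\Big(\frac{d}{ds}P(x(s))\Big)a,\qquad a(0)=P(z)h. \tag{5}$$

Since $P\dot PP=0$, the vector $b=(I-P)a$ solves $\dot b=-P\dot Pb$ and remains zero. Thus $T(z,z')$ maps $E_z$ into $E_{z'}$. Reversing time in (5) gives

$$T(z',z)\,T(z,z')=P(z). \tag{6}$$

**Lemma 1.** *Assume Condition 2. There are constants $C,\eta_0,\rho_0,s_0>0$ such that, for $\eta\le\eta_0$, $N\eta\ge s_0$, $|e_0|\le\rho_0$ and every leg from $z$ to $z'$,*

$$\max_{t\le N}|e_t|\le C|e_0|,\qquad |e_N-T(z,z')e_0|\le C\Big(|e_0|+\frac1{N\eta}\Big)|e_0| .$$

By (6), slow learning is reversible. If a loop of inputs shrinks some error, the reverse loop enlarges one. A descent condition therefore leaves no margin of stability.

### 3.2 Transport expands errors unless it comes from a gradient

**Condition 3.** *There is a nonzero symmetric positive semidefinite matrix $D=\mathrm{diag}(D_1,\dots,D_L)$, independent of $x$, such that*

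$$\mathrm{Col}\big(DJ(x)^T\big)\subseteq\mathrm{Col}\,B(x)\qquad\text{for all }x\in X.$$

For $D=I$ and $B=Q\Gamma$, this is the column-space condition of [7], imposed on all inputs at once. In general, it says that some recombination of the output errors turns the rule into exact BP with a fixed preconditioner in each layer.

**Theorem 2.** *Assume that Conditions 1 and 2 hold and Condition 3 fails. Then there is a $k$ such that, for every $z_0\in X$ and every unit vector $h\in E_{z_0}$,*

$$\mathbb E\,\log\big|T(z_{k-1},z_k)\cdots T(z_0,z_1)h\big|\ge2 .$$

The proof has three parts. Without expansion, the transport preserves a field of possibly degenerate ellipsoids, up to scale. Comparing mixed derivatives shows that this field comes from one constant matrix. Finally, locality forces that matrix to act layer by layer.

### 3.3 Inexact feedback is repelled from the solution

**Theorem 3 (main result).** *Assume that Conditions 1 and 2 hold and Condition 3 fails. There are $\rho,\eta_0,s_0,C>0$, depending only on the network, $X$, the rule and $\mu$, such that the following hold for all $0<\eta\le\eta_0$ and $N\ge s_0/\eta$.*

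*(a) For almost every stream, the set of $\theta_0$ with $\sup_t|e_t|\le\rho$ has Lebesgue measure zero.*

*(b) Fix $z_0$ and $e_0$ with $0<|e_0|\le\rho$ and $|e_0|\le2|P(z_0)e_0|$. The expected number of legs until $|e_t|>\rho$ is at most $C(1+\log(\rho/|e_0|))$.*

*(c) Suppose that, for each $x$, the update (1) is analytic in $\theta$ on all of $\mathbb R^p$, as it is for feedback alignment and direct feedback alignment. Then, for almost every stream, the set of $\theta_0\in\mathbb R^p$ with $\theta_t\to\theta^*$ has measure zero.*

When these conclusions hold, we call $\theta^*$ *repelling on slow streams*. The theorem concerns the nonlinear, discrete-time rule at finite $\eta$ and $N$. Near $\theta^*$, the population loss is comparable to $|e|^2$ by Lemma S2(a). So the loss rises to a level that depends on neither the learning rate nor the initial accuracy.

The next result shows that the inexact feedback and the order of the inputs are both needed. Call $\theta^*$ *attracting* if $e_t\to0$ exponentially, with a probability that tends to one as $e_0\to0$.

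**Proposition 4.** *Assume Condition 1.*

*(a) Suppose that $B=DJ^T\Gamma$, with $D\succ0$ constant and block diagonal, and $\Gamma(x)+\Gamma(x)^T\succ0$ on $X$. Then there is an $\eta_1>0$ such that $\theta^*$ is attracting on the stream (4) for all $0<\eta\le\eta_1$ and all $N$.*

*(b) Suppose instead that $\sup_X\|F-G^T\|$ is sufficiently small. Then the same conclusion holds for shuffled inputs, meaning independent draws from the time-averaged distribution of (4).*

For a single output, these results give a dichotomy. If the vectors $F(x)$ span $\mathbb R^p$, so that no direction is frozen to first order, then Conditions 2 and 3 force $D\succ0$ and $B=\Gamma(x)DJ^T$ with a scalar $\Gamma>0$ (App. A.6). Under Conditions 1 and 2, such a rule is either preconditioned BP to first order and attracting, or it is repelled.

## 4 Stability of direct and layerwise feedback

We now solve Condition 3 for the two standard feedback pathways. Both corollaries assume Conditions 1 and 2 and at least two hidden layers (proofs in App. B).

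**Corollary 5 (direct feedback).** *In (3), let $Q_L$ be invertible and let the stack of $Q_1,\dots,Q_{L-2}$ have rank $m$. Then $\theta^*$ is repelling on slow streams.*

This applies to DFC with any such feedback weights, however they were trained before being held fixed. It applies even if $X$ is a small ball on which the column-space condition holds to any desired accuracy. By contrast, suppose that an input-dependent $Q(x)$ meets that condition exactly. The unnormalized linear DFC rule without leak then has $B=2\lambda J^T(JJ^T)^{-1}$, and $\theta^*$ is attracting by Proposition 4(a).

**Corollary 6 (layerwise feedback).** *Let the $V_i$ have no zero entries, and let $V_L$ and $W_L$ have rank $m$. Suppose that*

$$V_i=D_{i-1}W_i^TD_i^{-1},\qquad 2\le i\le L, \tag{7}$$

*for some positive diagonal matrices $D_1,\dots,D_{L-1}$ and some $D_L\succ0$. Then $\theta^*$ is attracting for all small $\eta$ and all $N$. If no such matrices exist, $\theta^*$ is repelling on slow streams.*

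Between two hidden layers, (7) requires the entrywise ratio of $V_i$ to $W_i^T$ to have rank one. This fails for almost every $V_i$. It also fails for $V_i=\mathrm{sign}(W_i^T)$ at almost every $W_i$.

In particular, take almost any sufficiently small perturbation of the transposed weights, a small $\eta$ and a large $N$. The rule is attracted to $\theta^*$ on shuffled inputs, by Proposition 4(b). It is repelled from $\theta^*$ when inputs with the same distribution arrive in continuous order.

## 5 Discussion

The angle between an update and the gradient is the customary measure of a credit assignment method. Our results show that no positive tolerance on this angle guarantees stability on slow streams. The deciding property is whether a single metric serves for all inputs. The column-space condition, introduced in [7] to obtain minimum norm updates, turns out to be necessary for stability once a fixed metric is allowed.

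The results also delimit what a controller can do. At steady state it changes only the factor $\Gamma(x)$. This can secure Condition 2, but it leaves $\mathrm{Col}\,B$, and hence Condition 3, unchanged. A circuit with inexact feedback needs some further mechanism. Candidates include replay in shuffled order, plasticity that is slow relative to the stimulus, and feedback weights that adapt as fast as the stimulus changes.

**Limitations and future work.** The constants in Theorem 3 come from compactness, so we do not know how slow a stream must be for a given mismatch, or how large $\rho$ is. We treat noiseless, realizable targets satisfying Condition 1. This excludes the degenerate solutions of a network that is wider than its target requires. Rules with internal memory, including concurrent feedback plasticity, are outside (1). For $m>1$, we have not classified the rules that satisfy Condition 3 but fall outside Proposition 4(a). Finally, tanh is used only in Lemmas S1, S2 and S5 and in App. B. For any other analytic activation, our proof gives repulsion unless some nonzero symmetric matrix $M$ satisfies $\mathrm{Col}(MG^T)\subseteq\mathrm{Col}\,F$ on $X$.

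# Supplementary Material

## A Proofs for Section 3: Learning theory

### A.1 The slow limit

*Proof of Lemma 1.* All constants below are independent of $\eta\le1$, $N$, $z$, $z'$ and $e_0$. Let $\bar e_t=\max_{s\le t}|e_s|$. As long as $\bar e_t$ is below a small fixed $\rho_1$, Taylor expansion gives $\delta_t=-G(x_t)e_t+O(|e_t|^2)$ and

$$e_{t+1}-e_t=\eta F(x_t)\delta_t+O(\eta|e_t||\delta_t|), \tag{8}$$

$$\delta_{t+1}=(I-\eta K(x_t))\delta_t+O(\eta|e_t||\delta_t|)+O(|e_t|/N). \tag{9}$$

Equation (8) uses $U(x,\theta,0)=0$. The last term of (9) uses that $f(\cdot,\theta^*)-f(\cdot,\theta)$ has Lipschitz constant $O(|\theta-\theta^*|)$.

By Condition 2, the equation $K^TY+YK=I$ has a solution $Y(x)\succ0$ that is smooth in $x$. Put $u_t=(\delta_t^TY(x_t)\delta_t)^{1/2}$. For some $c>0$, (9) gives

$$u_{t+1}\le\big(1-2c\eta+O(\eta^2+\eta\rho_1+1/N)\big)u_t+C\bar e_t/N .$$

The bracket is at most $1-c\eta$ when $\eta_0$, $\rho_1$ and $1/s_0$ are small. Therefore

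$$|\delta_t|\le C(1-c\eta)^t|e_0|+C\,\bar e_t/(N\eta). \tag{10}$$

Summing (8) gives $\bar e_{t+1}\le C|e_0|+\frac CN\sum_{s\le t}\bar e_s$. The discrete Gronwall inequality yields $\bar e_t\le C|e_0|$ for $t\le N$. For small $\rho_0$, induction on $t$ shows that the restriction $\bar e_t\le\rho_1$ is never violated. By (10), we also have $\eta\sum_{t<N}|\delta_t|\le C|e_0|$.

Let $P_t=P(x_t)$ and $a_t=P_te_t$. Then $e_t-a_t=\hat FGe_t=O(|\delta_t|+|e_0|^2)$. Since $P_tF(x_t)=0$, equation (8) gives

$$a_{t+1}=(I+P_{t+1}-P_t)\,a_t+O\Big(\eta|e_0||\delta_t|+\frac{|\delta_t|+|e_0|^2}N\Big).$$

The remainders sum to $O(|e_0|^2+|e_0|/(N\eta))$. Each matrix $I+P_{t+1}-P_t$ has norm at most $1+O(1/N)$ and is within $O(N^{-2})$ of the one-step propagator of (5). Hence

$$a_N=T(z,z')e_0+O\big(|e_0|^2+|e_0|/(N\eta)\big).$$

By (10), $e_N-a_N$ is of the same order as this remainder. ∎

### A.2 Neuron activities as independent variables

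We use Ax's theorem [11, Theorem 3]. Let $y_1,\dots,y_n$ be holomorphic on a connected open subset of $\mathbb C^d$, and suppose that no nontrivial rational combination of them is constant. Then $\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree at least $n+\mathrm{rank}(\partial y/\partial x)$ over $\mathbb C$.

**Lemma S1.** *Under Condition 1, the coordinates of $r_0,\dots,r_{L-1}$ are algebraically independent functions on $X$.*

*Proof.* The coordinates of $r_0=x$ are independent. Assume the claim for $r_0,\dots,r_{i-1}$, where $i<L$, and work in a small complex ball around an interior point of $X$. Let $y_1,\dots,y_n$ list the coordinates of $\sqrt{-1}\,x,\,2v_1,\dots,2v_i$. Their Jacobian has rank $d$.

Suppose that a rational combination of them is constant. Taking imaginary parts at real points shows that the coefficients of $\sqrt{-1}\,x$ vanish. If any coefficient remains, let $j$ be the highest layer with a nonzero coefficient vector $q$. The combination is affine in $r_0,\dots,r_{j-1}$, and its coefficient on $r_{j-1}$ is $2q^TW_j$. This is nonzero by Condition 1(i), which contradicts the induction hypothesis.

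Ax's theorem now gives transcendence degree at least $n+d$. The field is generated by $x$ and the $n$ exponentials, because $\tanh v=(e^{2v}-1)/(e^{2v}+1)$. So these $n+d$ generators are algebraically independent. Replacing each $e^{2v}$ by $\tanh v$ preserves independence. ∎

We may therefore compare coefficients, and substitute arbitrary values, in any polynomial identity between activities.

**Lemma S2.** *Assume Condition 1.*

*(a) If $Gh=0$ on $X$, then $h=0$.*

*(b) Fix a layer $i$. Suppose that for each coordinate $\sigma$ of $r_{i-1}$ there is an $h'$ with $Gh'=\sigma\,Gh$ on $X$. Then $h$ is supported on the biases of layer $i$.*

*Proof.* Let $w_j[h]$ be the derivative of $v_j$ in the direction $h$. Then $Gh=w_L[h]$, and

$$w_1[h]=h_1\bar r_0,\qquad w_j[h]=h_j\bar r_{j-1}+W_j\Phi_{j-1}w_{j-1}[h].$$

The vector $w_{j-1}[h]$ involves only $r_0,\dots,r_{j-2}$. As a polynomial in $r_{j-1}$, the vector $w_j[h]$ therefore has degree at most two and no mixed terms. The coefficient of $r_{j-1,a}$ is column $a$ of $h_j$. For $j\ge2$, the coefficient of $r_{j-1,a}^2$ is $-w_{j-1,a}[h]$ times column $a$ of $W_j$, and that column is nonzero.

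If $w_j[h]=0$, the squares give $w_{j-1}[h]=0$, and then $h_j=0$. By induction, $h_1,\dots,h_j$ all vanish. Taking $j=L$ proves (a).

For (b), suppose that $w_j[h']=\sigma w_j[h]$ for some $j>i$. Comparing squares gives $w_{j-1}[h']=\sigma w_{j-1}[h]$. What remains is $h'_j\bar r_{j-1}=\sigma h_j\bar r_{j-1}$, so $h_j=0$. Descending from $j=L$, we reach $w_i[h']=\sigma w_i[h]$.

The left side has no cubic terms in $r_{i-1}$. If $i\ge2$, this forces $w_{i-1}[h]=0$, so $h_j=0$ for $j<i$. The left side also has no mixed quadratic terms. So every weight column of $h_i$ vanishes, except possibly the one belonging to $\sigma$. By Condition 1(iii), $r_{i-1}$ has more than one coordinate, and a second choice of $\sigma$ removes that column too. ∎

By analyticity, (a) implies $\mathbb E_\mu[G^TG]\succ0$.

### A.3 Rigidity of the transport

For a direction $u\in\mathbb R^d$, put $A_u=P\,\partial_u\hat F$. Call a triple $(u,v,w)$ *good at $x$* if $[A_u\ A_v\ A_w]$ has rank $3m$.

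**Lemma S3.** *Under Conditions 1(iii) and 2, for every $x$ in a dense open subset of $X$, the good triples form the complement of a proper algebraic set.*

*Proof.* Failure to be good is an algebraic condition on the triple, so one good triple suffices. By analyticity, on a dense open set of inputs there are directions $u_1,u_2,u_3$ for which the vectors $\partial_{u_l}r_{L-1}$ are independent. By the chain rule, the same holds in every earlier layer. The last coordinate of $\bar r_{i-1}$ is constant, so $\bar r_{i-1}$ and its three derivatives are independent.

Suppose that $\sum_lA_{u_l}c_l=0$. Since $\ker P=\mathrm{Col}\,\hat F$, we have $\sum_l(\partial_{u_l}\hat F)c_l=\hat Fc_0$ for some $c_0$. By (2), the coefficient of $\partial_{u_l}\bar r_{i-1}^{\,T}$ in block $i$ of this identity is $B_iK^{-1}c_l$. It must vanish for every $i$. Hence $\hat Fc_l=0$, and $c_l=G\hat Fc_l=0$. ∎

**Lemma S4.** *Assume Conditions 1(iii) and 2. On a nonempty open subset of $X$, let $S(x)$ be a smooth field of nonzero symmetric positive semidefinite matrices with $GS=0$. Suppose that*

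$$\partial_uS=(\partial_uP)S+S(\partial_uP)^T+\gamma(u)S \tag{11}$$

*for a smooth one-form $\gamma$ and all directions $u$. Then there is a constant symmetric $M\neq0$ such that $\mathrm{Col}(MG^T)\subseteq\mathrm{Col}\,F$ on $X$, and $PMP^T\succeq0$ at some point.*

*Proof.* By Lemma S3, we can restrict to a small ball and choose linear coordinates in which any three distinct coordinate directions are good throughout the ball. Put $Z_u=S(\partial_uG)^T$. We have $PS=S$, $PZ_u=Z_u$ and $P\hat F=0$. Since $GS=0$, equation (11) reads

$$\partial_uS=-\hat FZ_u^T-Z_u\hat F^T+\gamma(u)S. \tag{12}$$

Differentiate (12) along $v$, and multiply by $P$ on the left and $P^T$ on the right. Equality of mixed derivatives gives

$$A_uZ_v^T+Z_vA_u^T-A_vZ_u^T-Z_uA_v^T=d\gamma(u,v)\,S. \tag{13}$$

*Step 1: removing $\gamma$.* If $d\gamma(u,v)\ne0$, then (13) gives $y^TSy=0$ for every $y$ orthogonal to $\mathrm{Col}[A_u\ A_v]$. As $S\succeq0$, it follows that $\mathrm{Col}\,S\subseteq\mathrm{Col}[A_u\ A_v]$.

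Suppose that $d\gamma\neq0$ at some point. There, a generic triple is good and has $d\gamma\ne0$ on all three of its pairs. The three corresponding column spaces intersect in $\{0\}$, so $S=0$, a contradiction. Thus $\gamma=dg$ on the ball. Replacing $S$ by $e^{-g}S$, we may assume that $\gamma=0$.

*Step 2: solving (13).* Let $a,b,c$ be distinct coordinate directions. Apply (13) for the pair $(a,b)$ to a vector $y$ orthogonal to $\mathrm{Col}[A_a\ A_b]$. This gives $A_aZ_b^Ty=A_bZ_a^Ty$, so $Z_a^Ty=0$. Hence

$$\mathrm{Col}\,Z_a\subseteq\mathrm{Col}[A_a\ A_b]\cap\mathrm{Col}[A_a\ A_c]=\mathrm{Col}\,A_a .$$

Write $Z_a=A_a\Lambda_a$ with $\Lambda_a$ smooth. Then (13) becomes

$$A_a(\Lambda_b^T-\Lambda_a)A_b^T+A_b(\Lambda_b-\Lambda_a^T)A_a^T=0.$$

As $[A_a\ A_b]$ has full column rank, $\Lambda_a=\Lambda_b^T$ whenever $a\ne b$. There are at least three indices, so all $\Lambda_a$ equal one symmetric matrix $\Lambda(x)$.

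*Step 3: the constant matrix.* Put $M=S+\hat F\Lambda\hat F^T$ and $\omega_a=G\,\partial_a\hat F$. Then $\partial_a\hat F=A_a+\hat F\omega_a$. When we differentiate $M$, the terms containing $A_a$ cancel against (12), leaving

$$\partial_aM=\hat F\,\Xi_a\hat F^T,\qquad \Xi_a=\partial_a\Lambda+\omega_a\Lambda+\Lambda\omega_a^T .$$

It follows that $P(\partial_b\partial_aM)G^T=A_b\Xi_a$. Equality of mixed derivatives gives $A_b\Xi_a=A_a\Xi_b$, which forces $\Xi_a=0$. So $M$ is constant.

On the ball, $PMP^T=S\neq0$ and $PMG^T=P\hat F\Lambda=0$. The second identity extends to $X$ by analyticity, and it is the claimed inclusion. ∎

**Lemma S5.** *Under Conditions 1 and 2, the conclusion of Lemma S4 implies Condition 3.*

*Proof.* Write $MG^T=F\Lambda'$ with an $m\times m$ matrix $\Lambda'(x)$, and fix a layer $i$. For a vector $\beta$, let $\beta^{(a)}$ be the perturbation that has $\beta$ in column $a$ of $W_i$ and zeros elsewhere. Let $\beta^{(0)}$ have $\beta$ in the bias $b_i$ instead. By (2), $F^T\beta^{(a)}=r_{i-1,a}F^T\beta^{(0)}$. Since $GM=\Lambda'^TF^T$,

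$$GM\beta^{(a)}=r_{i-1,a}\,GM\beta^{(0)}\qquad\text{for every }a.$$

Lemma S2(b) gives $M\beta^{(0)}=(D_i\beta)^{(0)}$ for a matrix $D_i$. The right side above is then $G(D_i\beta)^{(a)}$, so Lemma S2(a) gives $M\beta^{(a)}=(D_i\beta)^{(a)}$.

Thus $(Mh)_i=D_ih_i$ for all $h$. The $D_i$ are symmetric and not all zero. The bias entries of $MG^T=F\Lambda'$ read $DJ^T=B\Lambda'$.

Finally, take a point where $PMP^T\succeq0$. Let $h$ have the single nonzero block $h_i=\beta y^T$, where $y$ is a unit vector orthogonal to $\bar r_{i-1}$. Then $F^Th=0$, so $P^Th=h$. Hence $\beta^TD_i\beta=h^TPMP^Th\ge0$. ∎

### A.4 Random transport expands

We need two facts about random matrices.

**Invariance principle** (Ledrappier [12]). Let $\vartheta$ be a measure-preserving map of a standard probability space, not necessarily invertible. Let $A(\omega)\in GL_q(\mathbb R)$ be measurable, with $\log\|A^{\pm1}\|$ integrable, and suppose that its largest and smallest Lyapunov exponents coincide almost everywhere. Consider a probability measure that projects to the base measure and is invariant under $(\omega,[h])\mapsto(\vartheta\omega,[A(\omega)h])$. Then its conditional measures satisfy $A(\omega)_*\nu_\omega=\nu_{\vartheta\omega}$ almost everywhere.

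**Compact stabilizers** (Furstenberg [13]). If a probability measure on a real projective space gives zero mass to every proper subspace, then its stabilizer in the projective linear group is compact.

*Proof of Theorem 2.* Suppose that no $k$ works. We construct a field $S$ as in Lemma S4. Lemmas S4 and S5 then give Condition 3, a contradiction.

*Step 1: a stationary measure without growth.* The pairs $(z,[h])$, with $[h]$ a line in $E_z$, form a compact space. On it, consider the Feller chain $(z,[h])\mapsto(z',[T(z,z')h])$ with $z'\sim\mu$, and the continuous function

$$\psi(z,[h])=\int\log\frac{|T(z,z')h|}{|h|}\,d\mu(z').$$

For each $k$, there is a starting state from which the expected sum of $\psi$ over the first $k$ states is below 2. Average the laws of these $k$ states, and take a weak subsequential limit as $k\to\infty$. The limit $\nu$ is stationary and has $\chi:=\int\psi\,d\nu\le0$. Passing to an ergodic component, we may assume that $\nu$ is ergodic.

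The first marginal of $\nu$ is $\mu$. Stationarity says that its conditional measures satisfy

$$\nu_{z'}=\int T(z,z')_*\nu_z\,d\mu(z)\qquad\text{for }\mu\text{-almost every }z'. \tag{14}$$

*Step 2: all exponents vanish on the span.* Let $E'_z\subseteq E_z$ be the linear span of the support of $\nu_z$. It depends measurably on $z$, being the column space of $\int hh^T|h|^{-2}d\nu_z$. By (14), $T(z,z')E'_z\subseteq E'_{z'}$ for almost every pair. Exchanging $z$ and $z'$ shows that equality holds and that the dimension is almost surely constant.

In measurable orthonormal frames, $T(z_0,z_1)|_{E'_{z_0}}$ is therefore a matrix cocycle over the shift on $(X^{\mathbb N},\mu^{\mathbb N})$. It is bounded and has a bounded inverse. By Birkhoff's theorem, for almost every sequence, $\nu_{z_0}$-almost every direction grows at the exponential rate $\chi$. These directions span $E'_{z_0}$, so the largest exponent is $\chi\le0$.

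The sum of the exponents is $\mathbb E\log|\det(T(z_0,z_1)|_{E'_{z_0}})|$. By (6), the integrand changes sign when $z_0$ and $z_1$ are exchanged, so the sum is zero. Hence every exponent is zero.

*Step 3: an invariant measure.* By (14), the measure with base $\mu^{\mathbb N}$ and conditionals $\nu_{z_0}$ is invariant under the projective skew product. The invariance principle gives

$$T(z,z')_*\nu_z=\nu_{z'} \tag{15}$$

for almost every pair. Let $O$ be an open ball in the support of $\mu$. By Fubini's theorem, some $o\in O$ has $\nu_z=T(o,z)_*\nu_o$ for almost every $z$. Redefine $\nu_z$ by this formula for every $z$. Both sides of (15) are now weakly continuous, so (15) holds for all $z,z'\in O$.

Let $\mathcal H\subset GL(E_o)$ be the group generated by the maps $T(z',o)T(z,z')T(o,z)$ with $z,z'\in O$. It preserves $\nu_o$. It is path-connected, since moving $z$ and $z'$ to $o$ joins each generator to the identity.

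*Step 4: an invariant ellipsoid.* Among the subspaces of positive $\nu_o$-mass, consider those of least dimension. Any two of them meet in a null set, so their largest mass is attained, and only by finitely many of them. The group $\mathcal H$ permutes these. Being connected, it fixes each one.

Let $E''$ be one of them. The restriction of $\nu_o$ to the lines in $E''$ gives no mass to proper subspaces. So $\mathcal H|_{E''}$ is relatively compact modulo scalars. Normalize its elements to have determinant $\pm1$, and average over the closure of the resulting group. This gives $S_0\succeq0$ with column space $E''$, such that $HS_0H^T$ is a positive multiple of $S_0$ for every $H\in\mathcal H$.

Set $S(z)=T(o,z)S_0T(o,z)^T$ on $O$. This field is smooth and nonzero, and $GS=0$. By (6),

$$T(z,z')\,S(z)\,T(z,z')^T=c(z,z')\,S(z').$$

Here $c$ is positive, $c(z,z)=1$, and $c$ is smooth because it is a ratio of traces. By (5), the derivative of $T(z,z')$ in $z'$ along $u$, at $z'=z$, is $(\partial_uP)P$. Differentiating the last display there gives (11). ∎

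### A.5 From expansion to repulsion

*Proof of Theorem 3.* Group the legs into blocks of $k$, with $k$ from Theorem 2. For a block that starts at $z$ and ends at $z'$, let $\mathbf T$ be the product of its transports. Let $\Psi$ be the map that (1) induces on the weight error over the block. By compactness and (6), there is a $\kappa\ge1$ such that, for all blocks and all $h$,

$$\|P\|\le\kappa,\qquad \kappa^{-1}|P(z)h|\le|\mathbf Th|\le\kappa|P(z)h| .$$

Put $\varepsilon=1/(40\kappa^2)$. Applying Lemma 1 $k$ times, we can choose $\rho$ small and $s_0$ large so that

$$|\Psi(e)-\mathbf Te|\le\varepsilon|e|\qquad\text{whenever }|e|\le\rho,\ \ \eta\le\eta_0,\ \ N\eta\ge s_0. \tag{16}$$

*Step 1: an invariant cone.* Let $\mathcal C_z=\{h\ne0:|h|\le2|P(z)h|\}$. Consider any $h\neq0$ and $h'$ with $|h'-\mathbf Th|\le2\varepsilon|h|$. If $|\mathbf Th|\ge8\kappa\varepsilon|h|$, then $|h'-\mathbf Th|\le|\mathbf Th|/(4\kappa)$. Since $P(z')\mathbf T=\mathbf T$, both $|h'|$ and $|P(z')h'|$ then lie between $\frac34|\mathbf Th|$ and $\frac54|\mathbf Th|$. In particular, $h'\in\mathcal C_{z'}$.

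Every $h\in\mathcal C_z$ has $|\mathbf Th|\ge|h|/(2\kappa)\ge8\kappa\varepsilon|h|$. We obtain

$$h\in\mathcal C_z\ \Longrightarrow\ h'\in\mathcal C_{z'}\ \text{ and }\ |h'|\ge\tfrac3{8\kappa}|h|, \tag{17}$$

$$h'\notin\mathcal C_{z'}\ \Longrightarrow\ |h'|\le10\kappa\varepsilon|h|=\tfrac1{4\kappa}|h|. \tag{18}$$

*Step 2: proof of (b).* Let $e^{(j)}$ be the error after $j$ blocks, let $\xi_j=\log|P(z_{jk})e^{(j)}|$, and let $\tau$ be the first $j$ with $|e^{(j)}|>\rho$. By (16) and (17), the error stays in the cone up to time $\tau$. The samples $z_{jk+1},\dots,z_{(j+1)k}$ are independent of the past. So, for $j<\tau$, Theorem 2 gives

$$\mathbb E[\xi_{j+1}-\xi_j\mid z_0,\dots,z_{jk}]\ge2+\log\tfrac34\ge1 .$$

The increments are bounded. Moreover, $\xi_0\ge\log(|e_0|/2)$ and $\xi_{j\wedge\tau}\le\log(\frac54\kappa^2\rho)$. Optional stopping and monotone convergence give $\mathbb E\tau\le\log(3\kappa^2\rho/|e_0|)$, which proves (b).

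*Step 3: proof of (a).* By Step 2 and the Markov property, a trajectory that is in the cone and in the $\rho$-ball at the start of some block leaves the ball almost surely. By Fubini's theorem, for almost every stream, the initial errors that reach the cone and yet never leave the ball form a null set.

Now fix the stream, $\eta$ and $N$. Consider the trajectories that stay in the ball and are never in the cone at the start of a block. By (18), they satisfy $|e^{(j)}|\le(4\kappa)^{-j}\rho$.

By (16), the derivative of $\Psi$ at $0$ is within $\varepsilon$ of $\mathbf T$. For fixed $\eta$ and $N$, its second derivatives are bounded uniformly over blocks. So there is a $\rho'\in(0,\rho]$ such that

$$|\Psi(e)-\Psi(\tilde e)-\mathbf T(e-\tilde e)|\le2\varepsilon|e-\tilde e|\qquad\text{for }|e|,|\tilde e|\le\rho' .$$

Choose $j$ with $(4\kappa)^{-j}\rho\le\rho'$. Let $\mathcal A$ be the Borel set of points in the $\rho'$-ball whose trajectories, started at block $j$, are never in the cone at the start of a block. These trajectories contract by a factor of at most $1/(4\kappa)$ per block.

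If two points of $\mathcal A$ differed by an element of the cone, (17) would keep their distance after $l$ further blocks above a positive multiple of $(3/(8\kappa))^l$. This contradicts the contraction. So $\mathcal A-\mathcal A$ misses the cone, and contains no neighborhood of $0$. By Steinhaus's theorem, $\mathcal A$ is null.

For small $\eta_0$, each step of (1) is a local diffeomorphism near the $\rho$-ball, so preimages of null sets are null. The trajectories under consideration reach $\mathcal A$ at block $j$, so their initial errors form a null set. This proves (a).

*Step 4: proof of (c).* Each step is now an analytic map of $\mathbb R^p$ whose Jacobian determinant is nonzero at $\theta^*$. Its critical set is therefore null, and so are its preimages of null sets. A trajectory that converges to $\theta^*$ stays in the $\rho$-ball from some leg onward. Apply (a) to the stream starting at that leg, pull the resulting null set back to time zero, and take the countable union over legs. ∎

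### A.6 Attracting rules

*Proof of Proposition 4.* We use one observation for both parts. Suppose that, over a block of fixed length, the linearized dynamics satisfy $\mathbb E\|e'\|^2\le(1-2c)\|e\|^2$ in some fixed norm, conditionally on the past, with $c\in(0,\frac12)$. The nonlinear dynamics then satisfy the same bound with $1-c$ on a ball of some radius $\rho'$. The process $(1-c)^{-j}\|e^{(j)}\|^2$, stopped on leaving that ball, is a nonnegative supermartingale. So the exit probability is at most $\|e_0\|^2/\rho'^2$, and without an exit the error almost surely decays exponentially.

(a) Define $M$ by $(Mh)_i=D_ih_i$, so that $F=MG^T\Gamma$. In the norm $\|e\|^2=e^TM^{-1}e$, for small $\eta$,

$$\|e-\eta FGe\|^2=\|e\|^2-2\eta\,(Ge)^T\Gamma\,Ge+O(\eta^2|Ge|^2)\le\|e\|^2-c'\eta|Ge|^2$$

with $c'>0$. Over two legs, the linearized dynamics therefore preserve $\|e\|$ only if they never move $e$. This requires $G(z_1)e=0$, which fails with positive probability because $\mathbb E_\mu[G^TG]\succ0$. Compactness of the set of pairs $(z_0,e)$ with $\|e\|=1$ gives the required contraction.

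(b) Let $\Sigma(s)=\mathbb E[(G^TG)(z_0+s(z_1-z_0))]$. This matrix is continuous in $s$ and positive semidefinite, and $\Sigma(0)\succ0$. So the averages $\frac1N\sum_{t<N}\Sigma(t/N)$ are positive definite and have a positive definite limit. They are therefore bounded below by $\sigma I$, for some $\sigma>0$ independent of $N$. If $\sup\|F-G^T\|\cdot\sup\|G\|\le\sigma/2$, one shuffled step gives

$$\mathbb E|e-\eta FGe|^2\le(1-\eta\sigma+C\eta^2)|e|^2,$$

which is a contraction for small $\eta$. ∎

*The case of one output.* Let $m=1$, and assume Conditions 1–3. Then $MG^T=\Lambda F$ for the analytic scalar function $\Lambda=GMG^T/K$. By Lemma S2(a), $\Lambda$ is not identically zero. Hence $F(x)\in\mathrm{Col}\,M$ on a dense set, and so on all of $X$. If the $F(x)$ span $\mathbb R^p$, then $M\succ0$. Consequently $\Lambda>0$ and $B=\Lambda^{-1}DJ^T$, as claimed after Proposition 4.

## B Proofs for Section 4: Stability of direct and layerwise feedback

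*Proof of Corollary 5.* Suppose that $D$ satisfies the inclusion in Condition 3. Then $D_iJ_i^T=s_i\Phi_i^\iota Q_i\Lambda(x)$ for all $i$ and some matrix $\Lambda(x)$. The case $i=L$ gives $\Lambda=s_L^{-1}Q_L^{-1}D_L$. Hence

$$s_i^{-1}D_iJ_i^T=s_L^{-1}\Phi_i^\iota\,Q_iQ_L^{-1}D_L .$$

This is a polynomial identity in the activities. By Lemma S1, we may set $r_{L-1}=(1,\dots,1)$ and all other activities to zero. Then $J_i=0$ and $\Phi_i=I$ for $i\le L-2$, so $Q_iQ_L^{-1}D_L=0$ for these $i$. The rank assumption gives $D_L=0$.

It follows that $J_iD_i=0$ on $X$ for every $i$. Lemma S2(a), applied to bias perturbations, gives $D=0$. So Condition 3 fails, and Theorem 3 applies. ∎

*Proof of Corollary 6.* If (7) holds, downward induction gives $B_i=D_iJ_i^TD_L^{-1}$, because diagonal matrices commute with $\Phi_i$. Proposition 4(a) applies with $\Gamma=D_L^{-1}$.

By Theorem 3, it remains to show that Condition 3 implies (7). Write $D_iJ_i^T=B_i\Lambda$. For $i<L$, the recursions for $J_i$ and $B_i$ give

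$$\big(D_i\Phi_iW_{i+1}^T-\Phi_iV_{i+1}D_{i+1}\big)J_{i+1}^T=0 .$$

The bracket involves only $r_i$, while $J_{i+1}$ involves only later layers. By Lemma S2(a), no nonzero constant vector $\beta$ has $J_{i+1}\beta=0$ identically. So, by Lemma S1, the bracket vanishes for every real value of $r_i$.

Taking $r_i=0$ gives

$$D_iW_{i+1}^T=V_{i+1}D_{i+1}. \tag{19}$$

Next, take $r_{i,a}=0$ and all other coordinates of $r_i$ equal to 1. Then $\Phi_i$ is the projection onto coordinate $a$, so $D_i\Phi_iW_{i+1}^T$ is supported on row $a$. Column $a$ of $W_{i+1}$ is nonzero, so column $a$ of $D_i$ is supported on coordinate $a$. Thus $D_i$ is diagonal for $i<L$.

For $i\le L-2$, equation (19) reads

$$(D_i)_{aa}(W_{i+1})_{ba}=(V_{i+1})_{ab}(D_{i+1})_{bb}.$$

All these weights are nonzero, and $L\ge3$. So the diagonal entries of $D_1,\dots,D_{L-1}$ are either all zero or all positive. In the first case, (19) gives $V_LD_L=0$ and hence $D=0$, which Condition 3 excludes. In the second case, $V_LD_L=D_{L-1}W_L^T$ has rank $m$. Then $D_L\succ0$, and (19) is (7). ∎

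## C Related work

### C.1 Comparison to theories of approximate feedback

Song et al. [15] prove convergence of feedback alignment for wide two-layer networks on a finite training set. Refinetti et al. [16] analyze teacher–student learning with independent inputs. Neither setting involves the slow limit, and both are consistent with our results. The successors of DFC [17, 18] use column-space conditions to obtain gradients of a control cost. There the conditions serve as sufficient ones, whereas Theorem 3 proves necessity.

Shoji et al. [10] show that a broad class of rules that decrease a loss can be written as natural gradient descent. Their metric may vary with time, so the representation adds no constraint on the feedback pathway beyond descent. Corollaries 5 and 6 depend on the metric being the same for every input.

In adaptive filtering, it is known that suitably chosen input sequences can destabilize a linear filter whose update is not parallel to its regressor [8, 9]. Theorem 3 concerns deep nonlinear networks and almost every slow stream, and it identifies the structure that the feedback must have.

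### C.2 Origin of the mathematical tools

Lemma S4 is related to the Blaschke–Kakutani theorem: in dimension at least three, a norm with contractive projections onto all hyperplanes is Euclidean. The local version of Ivanov et al. [19] needs an open set of subspaces in the Grassmannian, which here has dimension $m(p-m)$. A network supplies a family of dimension at most $d$, and we have no invariant norm to begin with. Our two comparisons of mixed derivatives are analogues of the Gauss and Codazzi equations of affine differential geometry [21].

Equation (5) is Kato's adiabatic transport [20], applied to oblique projections. The stationary-measure argument in App. A.4 follows Furstenberg [13] and Furstenberg and Kifer [14]. Lemma S2(a) is a known type of statement, proved for shallow networks in [22] and for deep tanh networks in [23]. We include its proof because the same computation gives part (b).
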